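# LOWER BOUNDS FOR SHARED MULTIPLIERS IN SECOND ORDER SYMMETRIC DUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the symmetric dual programs of Kim, Lee and Lee, the support functions of $k$ convex sets in $\mathbb R^n$ share one multiplier. We ask how small the dimension of a convex set of multipliers can be if strong duality is to hold for all data, the primal variable being free. For support functions that are independent modulo linear functions, we find the best possible lower bound in every Sobolev class $H^\sigma$, $\sigma\ge1$. The best bound is $k$ without smoothness, $n+k-1$ for strictly convex sets, and $kn-k(k-1)/2$ for $k\le n$ support functions that are $C^\infty$ away from the origin. For $k=n$ and any fixed class $C^N$ with $N\ge2$, it is superlinear and subquadratic in $n$.

*Mathematics Subject Classification:* 90C29, 90C46, 52A20, 13D40.

*Key words and phrases:* Symmetric duality, Support function, Minkowski sum, Zonoid, Macaulay's theorem.

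## 1. INTRODUCTION

Symmetric dual programs go back to Dorn [7] and Dantzig et al. [4]. Second order duals were introduced by Mangasarian [17] and put in symmetric form by Mond [18]. Later, Mond and Schechter [19] added a support function to the objective, at the cost of one multiplier vector in the dual. Hou and Yang [11] treated the corresponding second order pair.

In the multiobjective case there are $k$ support functions $s(x|B_1),\dots,s(x|B_k)$. Yang et al. [23] used a multiplier $z_i\in B_i$ for each of them, that is, $kn$ scalar variables. Kim, Lee and Lee [13] combined the Wolfe and Mond-Weir models and used a single $z\in B_1\cap\dots\cap B_k$, that is, $n$ variables. Subsequent papers introduced cone constraints [14], and corrected or relaxed the hypotheses of related strong duality theorems [5, 12]. We know of no earlier lower bound for the number of multiplier variables.

In this paper, we determine how far multipliers can be shared. We let $(z_1,\dots,z_k)$ range over a compact convex set $Z\subset B_1\times\dots\times B_k$. This covers both choices above and every other system of affine relations among the $z_i$. Strong duality, in the sense of Theorem 3.1, holds for all data exactly when the weighted sum maps $Z$ onto the weighted Minkowski sum of the $B_i$. Let $d$ be the least dimension of such a $Z$.

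Smoothness of the support functions forces $d$ to be large. Theorems 3.2 and 3.3 give the exact minimum of $d$ for any number of independent support functions in each Sobolev class. For $n$ support functions on $\mathbb R^n$, independent modulo linear functions, our results read as follows.

| Smoothness away from the origin | Least possible $d$ |
|---|---|
| none | $n$ |
| $C^1$ | $2n-1$ |
| $C^N$, with $N\ge2$ fixed and $n\to\infty$ | between $n\,2^{(1/2-o(1))\sqrt{\log_2n}}$ and $O(n^{2-0.41/N})$ |
| $C^\infty$ | $n(n+1)/2$ |

The Fourier transform turns $d$ into the dimension of a product of two vector spaces. For spaces of polynomials, the sharp bound on such products is due to Macaulay [16]. Grundmeier and Halfpap [8] applied it to ranks of Hermitian forms, and met the same numbers $kn-k(k-1)/2$. Products in field extensions are studied in [2, 15]. Our spaces consist of distributions, which a nonzero polynomial may annihilate, so those bounds do not apply directly. The main task is to decide how much of this torsion a given smoothness permits.

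Section 2 contains definitions and lemmas. Section 3 contains the programs and the sharp Sobolev bound. Section 4 treats the classes $C^1$ and $C^N$, and square root terms.

## 2. PRELIMINARIES

Let $n\ge2$ and $\mathbb R^n_*=\mathbb R^n\setminus\{0\}$. Let $\mathcal B=(B_1,\dots,B_k)$ be a family of nonempty compact convex sets in $\mathbb R^n$, with support functions
$$s_i(x)=s(x|B_i)=\max\{x^Tz:z\in B_i\}.$$
We refer to [22] for their standard properties. Fix weights $\lambda_i>0$ with sum $1$, and write
$$z_\lambda=\sum_i\lambda_iz_i,\qquad Z_\lambda=\{z_\lambda:z\in Z\},\qquad B_\lambda=\sum_i\lambda_iB_i.$$

**Definition 2.1.** A *multiplier set* is a nonempty compact convex set $Z\subset B_1\times\dots\times B_k$. It is *exact* if $Z_\lambda=B_\lambda$. The least dimension of an exact multiplier set is denoted by $d=d(\mathcal B)$.

**Definition 2.2.** The *rank* $\rho$ of $\mathcal B$ is the dimension of the span of $s_1,\dots,s_k$ modulo linear functions. The family is *of class* $C^N$, or $H^\sigma$, if every $s_i$ lies in $C^N(\mathbb R^n_*)$, or in the $L^2$ Sobolev space $H^\sigma_{\rm loc}(\mathbb R^n_*)$, respectively.

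Every family is of class $H^1$. Class $C^1$ means that each $B_i$ is a strictly convex body or a point.

**Lemma 2.1.** *The number $d$ is the dimension of the span of the functions $\partial_js_i\in L^\infty(\mathbb R^n)$ modulo constants. In particular, $d$ does not depend on $\lambda$, and $d\le n\rho$.*

*Proof.* Let $D$ be the set where all $s_i$ are differentiable, and put $g=(\nabla s_1,\dots,\nabla s_k)$. The set $D$ has full measure, and $g$ is continuous on $D$.

Let $Z$ be exact and $x\in D$. Some $z\in Z$ satisfies $x^Tz_\lambda=\sum_i\lambda_is_i(x)$. This forces $x^Tz_i=s_i(x)$ for all $i$, so $z=g(x)$. Conversely, the closed convex hull $Z^0$ of $g(D)$ is exact, because the support functions of $Z^0_\lambda$ and $B_\lambda$ agree on $D$.

Hence $d=\dim Z^0$. A linear functional is constant on $Z^0$ exactly when the corresponding combination of the $\partial_js_i$ is constant almost everywhere. ∎

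For integers $\nu\ge2$ and $\rho\ge1$, there is a unique expansion $\rho=\sum_{j=h}^{\nu-1}\binom{a_j}{j}$ with $a_{\nu-1}>\dots>a_h\ge h\ge1$. Put
$$M_\nu(\rho)=\sum_{j=h}^{\nu-1}\binom{a_j+1}{j},\qquad M_1(\rho)=\rho.$$
For $\rho\le\nu$ we have $M_\nu(\rho)=\nu\rho-\binom\rho2$.

**Lemma 2.2.** (Macaulay [16]; see [20] for this form) *Let $\nu\ge2$. The products of a $\rho$-dimensional space of complex forms of one degree in $\nu$ variables with the linear forms span a space of dimension at least $M_\nu(\rho)$. Equality holds for the span of the first $\rho$ monomials of that degree in lexicographic order.*

The next lemma is of a familiar type; compare [1].

**Lemma 2.3.** *Let $T\ne0$ be a distribution on $\mathbb R^n_*$. Let $X$ be the smallest real algebraic set containing $\operatorname{supp}T$, and let $q=\dim X$.*

(i) *There is an open set $\Omega\subset\mathbb R^n_*$ meeting $\operatorname{supp}T$ such that $X\cap\Omega$ is an analytic graph over an open ball in $q$ of the coordinates.*

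(ii) *If $T\in H^{-c/2}_{\rm loc}$ for an integer $c\ge1$, then $q>n-c$.*

*Proof.* The points of $X$ that are not nonsingular in dimension $q$ form an algebraic set of smaller dimension [3, Section 3.3]. This set cannot contain $\operatorname{supp}T$, which gives (i).

Suppose that $q\le n-c$. Cutting off $T$ in $\Omega$ and flattening the graph, we obtain a nonzero element of $H^{-c/2}$ with compact support in $\mathbb R^q\times\{0\}$. By [10, Theorem 2.3.5], its Fourier transform $F(x',x'')$ is a polynomial in $x''\in\mathbb R^{n-q}$. This polynomial is nonzero for an open set of $x'$. For those $x'$,
$$\int|F(x',x'')|^2(1+|x|^2)^{-c/2}dx''=\infty,$$
since $n-q\ge c$. This contradicts membership in $H^{-c/2}$. ∎

Our examples are zonoids, that is, limits of Minkowski sums of segments.

**Lemma 2.4.** *Let $q\ge1$, and let $\gamma:\mathbb R^q\to\mathbb R^{n-1}$ be a polynomial map that is injective on $[0,\epsilon]^q$, where $0<\epsilon\le1$. Let $\phi\in C_c^\infty(0,\epsilon)$ be nonnegative and nonzero, and put $d\mu=\phi(t_1)\cdots\phi(t_q)\,dt$. For distinct monomials $P_1,\dots,P_k$, define*
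$$s_i(x_1,x')=\int|x_1+x'^T\gamma(t)|\,P_i(t)\,d\mu(t).$$
*These are the support functions of a family of rank $k$, and*
$$d\le\dim\operatorname{span}\{P_i,\ \gamma_jP_i: i\le k,\ j\le n-1\}.$$
*The family is of class $C^N$ if there is $\beta>N-1$ such that, for every monomial $P$,*
$$\int e^{\mathrm i x'^T\gamma}P\,d\mu=O(|x'|^{-\beta})\qquad(|x'|\to\infty).\tag{1}$$

*Proof.* Each $s_i$ is sublinear. Suppose that $\sum c_is_i$ is linear, and let $\mu'$ be the image of $(\sum c_iP_i)\mu$ under $\gamma$. Differentiating twice in $x_1$ shows that the image of $\mu'$ under every linear functional is zero. Thus $\mu'$ has zero Fourier transform. Since $\gamma$ is injective, $\sum c_iP_i=0$, so the rank is $k$.

The partial derivatives of the $s_i$ are $\int\operatorname{sgn}(x_1+x'^T\gamma)Q\,d\mu$ with $Q=P_i$ or $Q=\gamma_jP_i$. Lemma 2.1 gives the bound on $d$.

Near a point with $x'=0$ and $x_1\neq0$, each $s_i$ is linear. For $x'\ne0$, insert
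$$|a|=\frac2\pi\int_0^\infty(1-\cos\tau a)\,\tau^{-2}d\tau.$$
The range $\tau\le1$ contributes a smooth function of $x$. For $\tau\ge1$, integrate first in $t$. By (1), the $x$-derivatives of orders $1,\dots,N$ are then $O(\tau^{N-2-\beta})$, locally uniformly in $x$. This bound is integrable. ∎

## 3. SECOND ORDER SYMMETRIC DUALITY WITH SHARED MULTIPLIERS

Let $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^k$ be twice differentiable, and put $f_\lambda=\lambda^Tf$. Let $Z$ be a multiplier set for $\mathcal B$, and let $W$ be one for compact convex sets $C_1,\dots,C_k\subset\mathbb R^m$. Fix $I\subset\{1,\dots,m\}$ and $A\subset\{1,\dots,n\}$, with complements $J$ and $A^c$. We consider the following pair.

**(P)** Minimize $K(x,y,w,p)$, where
$$K_i=f_i(x,y)+s(x|B_i)-y^Tw_i+y_I^Tb_I-\tfrac12p^T\nabla_{yy}f_\lambda(x,y)p,$$
subject to
$$b:=w_\lambda-\nabla_yf_\lambda(x,y)-\nabla_{yy}f_\lambda(x,y)p\geqq0,\qquad y_J^Tb_J\le0,\qquad w\in W.$$

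**(D)** Maximize $G(u,v,z,r)$, where
$$G_i=f_i(u,v)-s(v|C_i)+u^Tz_i-u_A^Ta_A-\tfrac12r^T\nabla_{xx}f_\lambda(u,v)r,$$
subject to
$$a:=z_\lambda+\nabla_xf_\lambda(u,v)+\nabla_{xx}f_\lambda(u,v)r\geqq0,\qquad u_{A^c}^Ta_{A^c}\le0,\qquad z\in Z.$$

Here $\geqq$ is the componentwise order. The programs of [13], with $\lambda$ fixed, arise when $Z$ and $W$ are given by $z_1=\dots=z_k$ and $w_1=\dots=w_k$.

Call a feasible point $(\bar x,\bar y,\bar w,0)$ of (P) a *Kuhn-Tucker point* if
$$-\nabla_xf_\lambda(\bar x,\bar y)\in\partial s(\bar x|B_\lambda),\qquad \bar y_I^T\bar b_I=0,\qquad \bar y^T\bar w_i=s(\bar y|C_i)\quad(i\le k).$$
The strong duality proof in [13] passes through these relations and ends at a dual point with $a=0$. The first theorem isolates what this last step requires of $Z$.

**Theorem 3.1.** (Strong Duality)

(i) *Let $Z$ be exact. For every $f$ and every Kuhn-Tucker point, there is $\bar z\in Z$ such that $(\bar x,\bar y,\bar z,0)$ is feasible for* (D) *with $a=0$, and $K(\bar x,\bar y,\bar w,0)=G(\bar x,\bar y,\bar z,0)$.*

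(ii) *Let $Z$ not be exact, and take all $C_i=\{0\}$. There are a strongly convex-concave quadratic $f$ and $\varepsilon>0$ such that* (P) *has an efficient Kuhn-Tucker point, while*
$$\lambda^TK\ge\lambda^TG+\varepsilon$$
*for all feasible points of* (P) *and all feasible points of* (D) *with $a=0$.*

*Proof.* (i) Choose $\bar z\in Z$ with $\bar z_\lambda=-\nabla_xf_\lambda(\bar x,\bar y)$. Then $a=0$ and $\bar x^T\bar z_\lambda=s(\bar x|B_\lambda)$, so $\bar x^T\bar z_i=s_i(\bar x)$ for all $i$. Both $K_i$ and $G_i$ equal $f_i(\bar x,\bar y)+s_i(\bar x)-s(\bar y|C_i)$.

(ii) Choose $\bar x$ with $\varepsilon:=s(\bar x|B_\lambda)-s(\bar x|Z_\lambda)>0$, and choose $\zeta\in\partial s(\bar x|B_\lambda)$. For every $i$, put
$$f_i(x,y)=\tfrac12|x|^2-(\bar x+\zeta)^Tx-\tfrac12|y|^2.$$
Then $b=y+p$, and at every feasible point of (P),
$$\lambda^TK=\tfrac12|x|^2-(\bar x+\zeta)^Tx+s(x|B_\lambda)+\tfrac12|b|^2-y_J^Tb_J\ge-\tfrac12|\bar x|^2.$$
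Equality holds at the Kuhn-Tucker point $(\bar x,0,0,0)$, which is therefore efficient. If $a=0$, then $r=\bar x+\zeta-z_\lambda-u$, and
$$\lambda^TG=-\tfrac12|\bar x+\zeta-z_\lambda|^2-\tfrac12|v|^2\le-\tfrac12|\bar x|^2-\varepsilon.\qquad∎$$

**Remark 3.1.** One more variable makes the condition $a=0$ automatic. Let $\Pi(x,t)=x-t(1,\dots,1)^T$. Replace $f$ by $f(\Pi\,\cdot,\cdot)$, $B_i$ by $\Pi^TB_i$, and $z_i$ by $\Pi^Tz_i$. The dual constraint becomes $(a,-\sum_ja_j)\geqq0$. For these data, the gap in (ii) separates all feasible points of the two programs.

We now bound $d$. Let $R=\mathbb C[\xi_1,\dots,\xi_n]$, and let $R_j$ be the space of forms of degree $j$. Let $S$ be the complex span of the $s_i$, and let
$$V=\{\hat s|_{\mathbb R^n_*}:s\in S\},$$
where $\hat s$ is the Fourier transform. The members of $V$ are homogeneous distributions of degree $-n-1$. A product of spaces, such as $R_1V$, means the span of the products.

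**Lemma 3.1.** *We have $\dim V=\rho$ and $\dim R_1V=d$. If $\mathcal B$ is of class $H^\sigma$, $\sigma\geq1$, then $RV\subset H_{\rm loc}^{\sigma-1-n/2}(\mathbb R^n_*)$.*

*Proof.* A Fourier transform vanishes on $\mathbb R^n_*$ exactly when the function is a polynomial. A polynomial in $S$ is linear, and a bounded polynomial is constant. The two equalities now follow from Lemma 2.1.

Let $s\in S$ and $\chi\in C_c^\infty(\mathbb R^n_*)$, and write $\chi=\hat g$. Then $\chi\hat s$ is the transform of the smooth function $g*s$. Put $g_j=2^{jn}g(2^j\,\cdot)$ and $Q=\{1\le|x|\le2\}$. Homogeneity gives $(g*s)(2^jx)=2^j(g_j*s)(x)$. Hence
$$\int_{|x|\ge1}|x|^{2\sigma-2-n}|g*s|^2dx\le C\sum_{j\ge0}2^{2j\sigma}\|g_j*s\|_{L^2(Q)}^2.\tag{2}$$
Take $\eta\in C_c^\infty(\mathbb R^n_*)$ equal to $1$ near $Q$. On $Q$, the functions $g_j*((1-\eta)s)$ decay faster than every power of $2^{-j}$. Also $\sum_j2^{2j\sigma}|\chi(2^{-j}\xi)|^2\le C|\xi|^{2\sigma}$. By Plancherel's theorem, $\eta s$ contributes at most $C\|\eta s\|^2_{H^\sigma}$ to (2).

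Thus (2) is finite, and $\chi\hat s\in H^{\sigma-1-n/2}$. Polynomial factors can be absorbed in $\chi$. ∎

**Theorem 3.2.** (Lower Bound) *Let $\sigma\ge1$ and $\nu=\min\{n,\lfloor2\sigma\rfloor-1\}$. Every family of class $H^\sigma$ and rank $\rho\ge1$ satisfies*
$$d\ge M_\nu(\rho).$$

*Proof.* By Lemma 3.1, Lemma 2.3(ii) applies with $c=n-\nu+1$ to each nonzero $T\in RV$. Its algebraic set $X$ therefore has dimension at least $\nu$. A polynomial annihilating $T$ vanishes on $\operatorname{supp}T$, and hence on $X$.

The finitely generated $R$-module $RV$ has finitely many associated primes. Each is the annihilator of a nonzero element, and their union is the set of zero divisors on $RV$. By the preceding paragraph, the complex variety of each of these primes has dimension at least $\nu$.

Pick a smooth point on each variety. Choose linear forms $\ell_1,\dots,\ell_\nu$ that are independent on each of the corresponding tangent spaces. The image of each variety under $(\ell_1,\dots,\ell_\nu)$ has nonempty interior in $\mathbb C^\nu$. So no nonzero element of $R'=\mathbb C[\ell_1,\dots,\ell_\nu]$ lies in an associated prime. That is, $RV$ is torsion free over $R'$.

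If $\nu=1$, then $d\ge\dim\ell_1V=\rho$, as required.

Let $\nu\ge2$. Choose a maximal $R'$-independent list $T_1,\dots,T_h$ in $V$. Every member of a basis of $V$ has a nonzero $R'$-multiple in $\sum_jR'T_j$. Take homogeneous parts of these relations and a common denominator. We obtain a nonzero form $Q\in R'$, of degree $e$ say, such that
$$QT=\sum_{j=1}^hQ_j(T)\,T_j\qquad(T\in V),\tag{3}$$
where the maps $Q_j:V\to R'_e$ are linear. They have no common kernel, because there is no torsion. Put
$$\Phi(T)=\sum_{j=1}^h\ell_1^{\,j(e+1)}\ell_2^{\,(h-j)(e+1)}Q_j(T).$$
The summands involve disjoint ranges of powers of $\ell_1$. Thus $\Phi$ embeds $V$ in a space of forms of one degree.

Suppose that $\sum_i\ell_iU_i=0$ with $U_i\in V$. By (3) and the independence of the $T_j$, we have $\sum_i\ell_iQ_j(U_i)=0$ for every $j$. Hence $\sum_i\ell_i\Phi(U_i)=0$. It follows that $R'_1\Phi(V)$ is a linear image of $R'_1V$. By Lemmas 3.1 and 2.2,
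$$d\ge\dim R_1'V\ge\dim R'_1\Phi(V)\ge M_\nu(\rho).\qquad∎$$

**Theorem 3.3.** (Sharpness) *Let $\sigma$ and $\nu$ be as above. For every $k\ge1$, there is a family of $k$ zonoids in $\mathbb R^n$, of rank $k$ and class $H^\sigma$, with $d=M_\nu(k)$. If $\nu=n$, the family can be taken of class $C^\infty$.*

*Proof.* By Theorem 3.2, only $d\le M_\nu(k)$ is needed.

If $\nu=1$, then $\sigma<3/2$. Take $s_j(x)=|x_1+jx_2|$ for $j=1,\dots,k$. These functions lie in $H^\sigma_{\rm loc}$. They have rank $k$, since they are singular on different hyperplanes. Their derivatives are multiples of $k$ sign functions, so $d\le k$.

Let $\nu\ge2$. Apply Lemma 2.4 in $\mathbb R^\nu$, with $q=\nu-1$ and $\gamma(t)=t$. For the $P_i$, take the $k$ extremal monomials of Lemma 2.2 with the first variable set equal to $1$. Then $d\le M_\nu(k)$. Estimate (1) holds for every $\beta$, so $s_i\in C^\infty(\mathbb R^\nu_*)$. This settles the case $\nu=n$.

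If $\nu<n$, then $\sigma<1+\nu/2$. A dyadic partition of unity writes $s_i$ near the origin of $\mathbb R^\nu$ as $\sum_{j\ge0}2^{-j}\psi_i(2^jx)$ with $\psi_i\in C_c^\infty$. The $j$th term has $H^\sigma$ norm $O(2^{j(\sigma-1-\nu/2)})$. Thus $s_i\in H^\sigma_{\rm loc}(\mathbb R^\nu)$, and it remains to regard $s_i$ as a function on $\mathbb R^n$. ∎

**Remark 3.2.** For $\nu<n$ these sets have empty interior. Requiring interior points costs at most $n$ further dimensions. Indeed, take the extremal family with $k-1$ members, add the unit ball to each, and append the ball. The old support functions are linear near $(1,0,\dots,0)$ and $|x|$ is not. The new family therefore has rank $k$, and $d\le M_\nu(k)+n$.

## 4. SPECIAL CASES

For fixed $\sigma$, the bound of Theorem 3.2 is eventually independent of $n$. Pointwise differentiability gives bounds that grow with $n$.

### 4.1. Strictly Convex Sets

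**Theorem 4.1.** (Sharp Lower Bound) *Every family of class $C^1$ and rank $\rho\ge1$ satisfies $d\ge n+\rho-1$. Equality is attained for every $n\ge2$ and $\rho\ge1$.*

*Proof.* Let $s\in S$ and $0\ne\ell\in R_1$, and suppose that $\ell\hat s=0$ on $\mathbb R^n_*$. We claim that $s$ is linear.

The tempered distribution $\hat s$ has finite order and is supported in a real hyperplane $h^\perp$. Hence a power of $h^T\xi$ annihilates it [10, Theorem 2.3.3]. So $s$ is a polynomial on every line parallel to $h$. Since $s$ is Lipschitz and positively homogeneous, $s(x+th)=s(x)+ts(h)$. Consequently
$$s(x)=t\,[s(h+x/t)-s(h)]\longrightarrow x^T\nabla s(h)\qquad(t\to\infty),$$
which proves the claim.

We finish with the dimension count known as Hopf's lemma [9]. The kernel of $R_1\otimes V\to R_1V$ has codimension $d$. By the claim, it meets the complex cone of tensors of rank at most one only at zero. That cone has dimension $n+\rho-1$, so $d\ge n+\rho-1$.

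For equality, use Lemma 2.4 with $\gamma(t)=(t,\dots,t^{n-1})$ and $P_i=t^{i-1}$ for $i\le\rho$. Then $d\le n+\rho-1$. A nonzero polynomial in $t$ has finitely many zeros, so dominated convergence shows that the family is of class $C^1$. ∎

In particular, for strictly convex bodies, $n$ multiplier variables suffice exactly when $\rho=1$, that is, when the bodies are positive homothets of one another.

### 4.2. Support Functions of Class $C^N$

**Theorem 4.2.** (Superlinear Lower Bound) *Every family in $\mathbb R^n$ of class $C^2$ and rank $n$ satisfies*
$$d\ge\frac{n\,2^{\frac12\sqrt{\log_2(n/2)}}}{3\lceil\log_2n\rceil}.$$

*Proof.* Put $\kappa=d/n$. By Theorem 4.1, $\kappa\ge1$.

*Step 1. An algebraic set with few polynomial functions.* We use the argument of Petridis [21] in linear form; compare [15]. Choose a nonzero subspace $V'\subset V$ minimizing $\kappa'=\dim R_1V'/\dim V'$. Then $\kappa'\le\kappa$. For a basis $c_1,c_2,\dots$ of $R_j$, put
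$$V_l=\Big\{T\in V':c_lT\in\sum_{i<l}c_iV'\Big\}.$$
Then $\dim R_jV'=\sum_l(\dim V'-\dim V_l)$. Moreover, $c_lR_1V_l\subset\sum_{i<l}c_iR_1V'$ and $\dim R_1V_l\ge\kappa'\dim V_l$. Therefore
$$\dim R_{j+1}V'\le\sum_l(\dim R_1V'-\dim R_1V_l)\le\kappa'\dim R_jV'.$$

Fix a nonzero $T=\hat s|_{\mathbb R^n_*}$ in $V'$, and take $X$, $q$ and $\Omega$ from Lemma 2.3. Since $\operatorname{supp}T$ is a cone, $q\ge1$. Let $\Gamma:D\to X\cap\Omega$ be the graph parametrization, where $D\subset\mathbb R^q$ is a ball. Put $L_j=\{P\circ\Gamma:P\in R_j\}$. If $PT=0$, then $P\circ\Gamma=0$. Hence
$$\dim L_j\le\dim R_jT\le\kappa^jn.\tag{4}$$

The space $L_j$ contains all forms of degree $j$ in $q$ variables. For $j=\lceil\log_2n\rceil$, (4) gives $(q/j)^j\le\binom{q+j-1}{j}\le(2\kappa)^j$. Thus
$$q+1\le3\lceil\log_2n\rceil\,\kappa.\tag{5}$$

*Step 2. At some $t\in D$, the vectors $\partial^\alpha\Gamma(t)$ with $|\alpha|\le q$ span $\mathbb R^n$.* This is a covering argument of Knapp type; see [6] for related arguments with measures. Suppose the assertion false. Then for each $t$ there is a unit vector $\omega_t$ orthogonal to all these vectors. By Taylor's formula,
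$$|\omega_t^T\Gamma(t')|\le C|t'-t|^{q+1},\tag{6}$$
uniformly for $t,t'$ in any compact ball in $D$.

Let $\chi=\hat g\in C_c^\infty(\Omega)$ and $U=\chi T$. For $x\neq0$ we have
$$|s(x-y)-s(x)+y^T\nabla s(x)|\le C|y|^2/|x|.$$
For $|y|\le|x|/2$ this follows from the homogeneity of the Hessian, and otherwise from the Lipschitz property. All moments of $g$ vanish, so
$$|\langle U,e^{\mathrm ix^T\xi}\rangle|=(2\pi)^n|(g*s)(x)|\le C(1+|x|)^{-1}.\tag{7}$$

For small $\delta>0$, take a partition of unity $\eta_l(\xi)=\eta(\xi/\delta-l)$, $l\in\mathbb Z^n$, with a fixed $\eta\in C_c^\infty$. Only $O(\delta^{-q})$ of the supports meet $\operatorname{supp}U$. For each such $l$, (6) gives a unit vector $\omega$ with $|\omega^T\xi|\le C_0\delta^{q+1}$ on $\operatorname{supp}\eta_l\cap\operatorname{supp}U$, where $C_0$ is independent of $l$ and $\delta$.

Fix $\psi\in C_c^\infty(\mathbb R)$ equal to $1$ near $[-C_0,C_0]$. Multiplying $\eta_l$ by $\psi(\omega^T\xi/\delta^{q+1})$ does not change $\langle U,\eta_l\rangle$. Apply Fourier inversion to both factors and use (7). We get
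$$|\langle U,\eta_l\rangle|\le C\iint\frac{|\hat\eta(y)|\,|\hat\psi(\tau)|}{1+\delta^{-q-1}|\tau+\delta^q\omega^Ty|}\,d\tau\,dy\le C\delta^{q+1}\log\frac1\delta.$$
The last inequality follows by splitting at $|\tau+\delta^q\omega^Ty|=1$.

Summing over $l$ gives $|\langle T,\chi\rangle|\le C\delta\log(1/\delta)\to0$. Hence $T=0$ on $\Omega$, contrary to the choice of $\Omega$.

*Step 3. Counting quadratic functions.* Order the multi-indices by degree and then lexicographically. Let $\mathbb F$ be the field of quotients of real analytic functions on $D$. As in the theory of generalized Wronskians, let $E$ be the set of $\alpha$ for which $\partial^\alpha\Gamma$ is not in the $\mathbb F$-span of the earlier derivatives.

By Step 2, $E$ has $n$ elements, all with $|\alpha|\le q$. Differentiating a linear relation shows that the complement of $E$ is closed under increasing a coordinate. So $E$ is closed under decreasing a positive coordinate.

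Choose $t\in D$ at which the vectors $\partial^\alpha\Gamma(t)$, $\alpha\in E$, form a basis, and at which no denominator vanishes in the relations for the other derivatives of order at most $q$. Let $\{\ell_\alpha\}$ be the dual basis. The first nonzero Taylor term of $\ell_\alpha\circ\Gamma$ at $t$ has exponent $\alpha$. Taking products gives $\dim L_2\ge|E+E|$.

Let $\alpha\in E$, and let $\iota\in\{0,1\}^q$ vanish wherever $\alpha$ does. Then $2\alpha-\iota\in E+E$, and this vector determines both $\alpha$ and $\iota$. Put
$$h=\left\lfloor\frac{\log_2(n/2)}{2\log_2(q+1)}\right\rfloor.$$
At most $(q^2+1)^h\le n/2$ vectors in $\{0,\dots,q\}^q$ have $h$ or fewer nonzero entries. At least $n/2$ members of $E$ therefore have more, and $|E+E|\ge2^hn$. By (4), $\kappa^2\ge2^h$.

Finally, let $Y=\log_2(3\lceil\log_2n\rceil\kappa)$. Using (5), we obtain
$$2Y\ge2\log_2\kappa+1\ge h+1\ge\frac{\log_2(n/2)}{2Y}.$$
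Thus $Y\ge\frac12\sqrt{\log_2(n/2)}$, which is the assertion. ∎

No fixed number of derivatives forces quadratic growth.

**Theorem 4.3.** (Subquadratic Example) *Let $N\ge2$, let $N\lceil\log_2n\rceil\le n-1$, and put $c=\log_2(4/3)$. There is a family of $n$ zonoids in $\mathbb R^n$, of rank $n$ and class $C^N$, with*
$$d\le N2^{N+2}\,n^{2-c/N}.$$

*Proof.* Let $q=\lceil\log_2n\rceil$. Let $\Theta:\mathbb R^q\to\mathbb R^{n-1}$ have distinct nonconstant squarefree monomials as components, the first $q$ being the variables. Let $\Sigma$ shift the coordinates of $\mathbb R^{n-1}$ cyclically by $q$ places. For $t^1,\dots,t^N\in\mathbb R^q$, define
$$\gamma(t^1,\dots,t^N)=\sum_{l=1}^N\Sigma^{l-1}\Theta(t^l).$$
Its differential at zero is injective, so $\gamma$ is injective on a small cube.

Put $h=\lceil q/N\rceil$, and select $h$ variables from each block $t^l$. Choose distinct squarefree monomials $P_1,\dots,P_n$ in the selected variables, which is possible since $2^{Nh}\ge n$. Lemma 2.4 gives a family of rank $n$.

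Every monomial occurring in $P_i$ or $\gamma_jP_i$ is a squarefree monomial in one block times a squarefree monomial in the selected variables. Hence
$$d\le N\,3^h\,2^{q-h}\,2^{(N-1)h}=N2^{q+Nh}(3/4)^h\le N2^{N+2}n^{2-c/N}.$$

It remains to check (1). Fix $\theta$ with $1-1/N<\theta<1$. We have $\int_0^1|at+b|^{-\theta}dt\le C\max(|a|,|b|)^{-\theta}$. By induction on the number of variables, a polynomial $Q$ that is affine in each variable satisfies
$$\int_{[0,1]^{q-1}}|Q|^{-\theta}\le C|c_Q|^{-\theta}\tag{8}$$
for each of its nonzero coefficients $c_Q$.

The integral in (1) is a product of $N$ integrals, one for each block. In each of them the amplitude is a product of smooth compactly supported functions of one variable. The phase is affine in each variable, and some nonconstant monomial in it has a coefficient of modulus at least $|x'|/\sqrt n$.

Choose a variable $t_j$ in that monomial, and write the phase as $t_jQ+Q'$ with $Q,Q'$ free of $t_j$. The integral in $t_j$ is $O(|Q|^{-\theta})$. By (8), the whole block integral is $O(|x'|^{-\theta})$. So (1) holds with $\beta=N\theta>N-1$. ∎

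### 4.3. Remarks and Example

(1) For the multiplier set of [13], $Z_\lambda=\bigcap_iB_i$. Exactness then forces $\sum_i\lambda_is_i\le\min_is_i$, so it holds only when $B_1=\dots=B_k$. Relation (15) of [13] takes one subgradient common to all the $s_i$, whereas the optimality conditions provide one for each. The quadratic function in Theorem 3.1(ii) does not satisfy the third derivative hypothesis of [13]. Our results therefore limit the model, and are not offered as counterexamples to the literal statements there.

(2) The bounds do not depend on $I$ and $A$, so they cover the Wolfe and Mond-Weir cases alike. By symmetry, they apply to $W$ and $C_1,\dots,C_k$ in converse duality.

(3) We have used that $x$ is free in sign, as in [13], and that $Z$ is convex and independent of $f$. We make no claim for programs with $x$ confined to a proper cone, or for nonlinear parametrizations of the multipliers.

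(4) Theorems 4.2 and 4.3 do not determine the exact order of growth for a fixed class $C^N$. We do not know whether class $C^2$ and rank $n$ force $d\ge n^{1+\epsilon}$ for an absolute constant $\epsilon>0$.

**Example 1.** Consider square root terms $s_i=\sqrt{Q_i}$ with $Q_i(x)=x^TD_ix$, as in [13, Section 4.3]. Let the $D_i$ be positive definite and pairwise nonproportional. A relation among the partial derivatives modulo constants has the form
$$\sum_i\frac{c_i^TD_ix}{\sqrt{Q_i(x)}}=c_0.$$
The $Q_i$ are nonassociate irreducible real polynomials, so $1,\sqrt{Q_1},\dots,\sqrt{Q_k}$ are linearly independent over the field $\mathbb R(x)$. Hence every $c_i$ is zero, and Lemma 2.1 gives $d=kn$. For these ellipsoids, no multiplier variable can be saved.

## REFERENCES

1. S. Agmon and L. Hörmander, Asymptotic properties of solutions of differential equations with simple characteristics, *J. Analyse Math.*, **30** (1976), 1-38.
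2. C. Bachoc, A. Couvreur and G. Zémor, Towards a function field version of Freiman's theorem, arXiv:1709.00087.
3. J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.
4. G. B. Dantzig, E. Eisenberg and R. W. Cottle, Symmetric dual nonlinear programs, *Pacific J. Math.*, **15** (1965), 809-812.
5. I. P. Debnath, S. K. Gupta and I. Ahmad, A note on strong duality theorem for a multiobjective higher order nondifferentiable symmetric dual programs, *Opsearch*, **53** (2016), 151-156.
6. J. Denson, The maximum codimension of a Salem submanifold, arXiv:2606.25157.
7. W. S. Dorn, A symmetric dual theorem for quadratic programs, *J. Oper. Res. Soc. Japan*, **2** (1960), 93-97.
8. D. Grundmeier and J. Halfpap, An application of Macaulay's estimate to CR geometry, arXiv:1304.0237.
9. H. Hopf, Ein topologischer Beitrag zur reellen Algebra, *Comment. Math. Helv.*, **13** (1941), 219-239.
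10. L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd ed., Springer, 1990.
11. S. H. Hou and X. M. Yang, On second order symmetric duality in non-differentiable programming, *J. Math. Anal. Appl.*, **255** (2001), 491-498.
12. Z. Husain and I. Ahmad, Note on Mond-Weir type nondifferentiable second order symmetric duality, *Optim. Lett.*, **2** (2008), 599-604.
13. D. S. Kim, H. J. Lee and Y. J. Lee, Generalized second order symmetric duality in nondifferentiable multiobjective programming, *Taiwanese J. Math.*, **11** (2007), 745-764.
14. D. S. Kim, Y. J. Lee and H. J. Lee, Nondifferentiable multiobjective second order symmetric duality with cone constraints, *Taiwanese J. Math.*, **12** (2008), 1943-1964.
15. C. Lecouvey, Plünnecke and Kneser type theorems for dimension estimates, arXiv:1109.0134.
16. F. S. Macaulay, Some properties of enumeration in the theory of modular systems, *Proc. London Math. Soc.*, **26** (1927), 531-555.
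17. O. L. Mangasarian, Second order and higher order duality in nonlinear programming, *J. Math. Anal. Appl.*, **51** (1975), 607-620.
18. B. Mond, Second order duality for nonlinear programs, *Opsearch*, **11** (1974), 90-99.
19. B. Mond and M. Schechter, Nondifferentiable symmetric duality, *Bull. Austral. Math. Soc.*, **53** (1996), 177-188.
20. S. Murai, A combinatorial proof of Gotzmann's persistence theorem for monomial ideals, arXiv:math/0504429.
21. G. Petridis, New proofs of Plünnecke-type estimates for product sets in groups, *Combinatorica*, **32** (2012), 721-733.
22. R. Schneider, *Convex Bodies: The Brunn-Minkowski Theory*, 2nd ed., Cambridge University Press, 2014.
23. X. M. Yang, X. Q. Yang, K. L. Teo and S. H. Hou, Second order symmetric duality in non-differentiable multiobjective programming with F-convexity, *European J. Oper. Res.*, **164** (2005), 406-416.
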